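\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\graph}{{\rm gph}\,}
\newcommand{\cone}{{\rm cone}\,}
\newcommand{\POP}{{\sf P}_p}
\newcommand{\val}{{\sf val}}
\newcommand{\FReg}{{\sf R}}
\newcommand{\Argmin}{{\sf Argmin}}
\newcommand{\fsub}{\widehat\partial}
\newcommand{\csub}{\partial^\circ}
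\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\exc}[2]{{\rm exc}(#1;#2)}
\newcommand{\incr}[2]{{\rm inc}(#1;#2)}
\newcommand{\haus}[2]{{\rm haus}(#1;#2)}

\begin{document}

\title[Marginal analysis beyond convexity and linear error bounds]
{Marginal Analysis of Problems with Set-Valued Inclusion Constraints
beyond Convexity and Linear Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uderzo proved that the optimal value function of a jointly convex problem
with a set-valued inclusion constraint is either identically $-\infty$ or
locally Lipschitz, under a qualification condition that yields a linear error
bound. Here joint convexity and the qualification condition are relaxed
simultaneously, and the exact trade-off between them is determined. If the
constraint mapping violates concavity by at most $\sigma(s)$ over parameter
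increments of size $s$, and an error bound holds with a gauge $\psi$, then the
same alternative is valid provided that
$\int_0\psi(\sigma(s))s^{-2}\,ds<+\infty$. No compactness, coercivity or
solvability is assumed. The integral condition is sharp, and the optimal modulus
of continuity is found when it fails. For instance, for ${\rm C}^{1,1}$
perturbations, a H\"older error bound with any exponent greater than $1/2$ gives
Lipschitz stability, while the exponent $1/2$ does not. An exact subgradient
formula, a localized theorem requiring no convexity, and consequences for
calmness and penalization are also established.

\medskip
\noindent{\bf Keywords.} Set-valued inclusions; optimal value function;
nonlinear error bounds; Dini condition; metric $C$-increase; problem calmness.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C31, 49J53, 90C48.
\end{abstract}

\maketitle

\section{Introduction}

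The subject of this paper is the Lipschitz stability of optimal values under
constraints that must hold for all realizations of some uncertain data. Such
constraints are typical of robust optimization (see \cite{BeGhNe09}) and take
the form of set-valued inclusions. Lipschitz stability is usually derived either
from convexity in the pair formed by the parameter and the unknown, or from a
linear error bound. It will be shown that these are two extreme cases of a
single condition, which also covers problems having neither property.

Let $\Pb$, $\X$ and $\Y$ be real Banach spaces and let $C\subset\Y$ be a
nontrivial closed convex cone. Given $\varphi:\Pb\times\X\longrightarrow\R$ and
$F:\Pb\times\X\rightrightarrows\Y$, consider the problems
$$
  (\POP)\qquad\qquad \min_{x\in\X}\ \varphi(p,x)\quad\hbox{ subject to }\quad
  F(p,x)\subseteq C .
$$
Their feasible region mapping and optimal value function are
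$$
  \FReg(p)=\{x\in\X\ |\ F(p,x)\subseteq C\},\qquad
  \val(p)=\inf_{x\in\FReg(p)}\varphi(p,x),
$$
and $\Argmin(p)$ denotes the possibly empty set of optimal solutions.
Infeasibility can be measured in $\Y$ or in $\X$, by means of
$$
  \nu(p,x)=\exc{F(p,x)}{C}=\sup_{y\in F(p,x)}\dist{y}{C},\qquad
  d(p,x)=\dist{x}{\FReg(p)}.
$$

The starting point is a theorem of Uderzo \cite[Theorem 3.2]{Uder24b}. It
assumes that $\varphi$ is convex and continuous, that $F$ is $C$-concave in
$(p,x)$ and has certain semicontinuity and boundedness properties, and that the
mappings $F(p,\cdot)$ are metrically $C$-increasing with a uniform bound
$\alpha_F>1$. Its conclusion is that either $\val\equiv-\infty$ or $\val$ is
finite and locally Lipschitz. Under an additional subtransversality condition,
\cite[Theorem 3.6]{Uder24b} computes the subdifferential of $\val$. The role of
the condition $\alpha_F>1$ is to provide feasibility and a linear error bound
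$d\le\kappa\nu$.

Linear error bounds also underlie the nonconvex theory, where they are called
Robinson stability or R-regularity. Together with Lipschitz dependence of the
data on $p$, they give the Aubin property of $\FReg$; see
\cite{GfrMor17,MehMin22} and, for set-valued inclusions,
\cite[Theorem 3.2]{Uder20}. Lipschitz continuity of $\val$ then follows under
compactness-type conditions. The recent general criteria in
\cite[Theorems 4.10 and 4.12]{LoMoNaWh25} take the Lipschitz or the Aubin
property of $\FReg$ as a hypothesis. For infinite systems, however, often only a
H\"older error bound $d\le\kappa\nu^\gamma$ is available (see
\cite{LiMoNgPh18}), and the same argument then gives just H\"older stability of
order $\gamma$. Another line of research extends the Robinson--Ursescu theorem
to mappings with paraconvex or normally regular graph
\cite{Jour96,NaNgVe24,ZheNg12}. It is close in spirit to the present work, but it
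starts from geometric regularity of the graph, which here is known only
implicitly.

In the main result below (Theorem \ref{thm:main}), $F$ may violate
$C$-concavity by an amount $\sigma(\|p_1-p_2\|)$, and the error bound has the
form $d\le\psi\circ\nu$. The objective may violate convexity in a similar way.
The alternative of \cite{Uder24b} is proved under the condition
\begin{equation}\label{eq:Diniintro}
  \int_0^a\frac{\psi(\sigma(s))}{s^2}\,ds<+\infty\qquad\hbox{for some }a>0 .
\end{equation}
Uderzo's theorem corresponds to $\sigma=0$ and $\psi$ linear. For the quadratic
defect produced by ${\rm C}^{1,1}$ perturbations and for
$\psi(t)=\kappa t^\gamma$, the resulting modulus of continuity of $\val$ is of
order
\begin{equation}\label{eq:three}
  s\quad\hbox{if }\gamma>\tfrac12,\qquad
  s\log(1/s)\quad\hbox{if }\gamma=\tfrac12,\qquad
  s^{2\gamma}\quad\hbox{if }0<\gamma<\tfrac12,
\end{equation}
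instead of $s^\gamma$. Theorem \ref{thm:sharp} shows that these moduli and
condition \eqref{eq:Diniintro} are optimal, not just for powers but for every
pair $(\sigma,\psi)$ in a natural class. Theorem \ref{thm:subd} extends the
subgradient formula to this setting, without subtransversality. Theorem
\ref{thm:nonconv} shows that, after a localization in $x$, condition
\eqref{eq:Diniintro} suffices with no convexity at all. Thus, for
${\rm C}^{1,1}$ data, any exponent $\gamma>1/2$ can replace $\gamma=1$ in the
passage from error bounds to the Aubin property.

The integral in \eqref{eq:Diniintro} comes from Marchaud's inequality between
first and second differences \cite{Marc27}, whose use for semiconvex functions
is known \cite{CanSin04,Zaji18}. The contribution here is to apply the error
bound to second differences instead of first ones, to do so without any control
on minimizing sequences, and to prove that the outcome is optimal.

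Section \ref{Sect:2} prepares the tools, Section \ref{Sect:3} contains the four
theorems, and Section \ref{Sect:4} deals with calmness and penalization.

The notation follows \cite{Uder24b}. For a point or a set $S$ and
$r\in[0,+\infty]$, put $\ball{S}{r}=\{y\ |\ \dist{y}{S}\le r\}$. Moreover,
$\cone S=\bigcup_{t\ge0}tS$, the Pompeiu--Hausdorff distance is denoted by
${\rm haus}$, and $\inf\varnothing=+\infty$. Points of $\Pb\times\X$ are written
$z=(p,x)$, with $\|z\|=\|p\|+\|x\|$. Given $z_1,z_2$ and $t\in[0,1]$, the point
$tz_1+(1-t)z_2$ is abbreviated to $z^t=(p^t,x^t)$. As a standing assumption,
$F$ has nonempty closed values. In particular, $\graph\FReg$ is the set of zeros
of $\nu$.

\section{Preliminaries}\label{Sect:2}

\subsection{Elements of nonsmooth analysis}

If $f$ is finite at $z$, its Fr\'echet subdifferential $\fsub f(z)$ consists of
all $z^*$ such that $\langle z^*,h\rangle\le f(z+h)-f(z)+o(\|h\|)$. For convex
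$f$ it is the subdifferential of convex analysis. For $f$ Lipschitz around $z$,
Clarke's directional derivative and subdifferential are denoted by
$f^\circ(z;\cdot)$ and $\csub f(z)$, and $f$ is \emph{regular} at $z$ if its
one-sided directional derivative at $z$ exists and equals $f^\circ(z;\cdot)$.
For locally Lipschitz functions one has $\fsub f(z)\subseteq\csub f(z)\ne\varnothing$
and $\csub(f_1+f_2)(z)\subseteq\csub f_1(z)+\csub f_2(z)$ (see \cite{Clar83}).

The Robinson--Ursescu theorem \cite{Robi76,Urse75} will be used in this form: if
$G:\Pb\rightrightarrows\X$ has closed convex graph, $\bar p$ is interior to
$\dom G$ and $\bar x\in G(\bar p)$, then $\dist{\bar x}{G(p)}\to0$ as
$p\to\bar p$.

A \emph{gauge} is a nondecreasing function
$\theta:[0,+\infty]\longrightarrow[0,+\infty]$ with $\theta(0)=0$. It is a
\emph{Dini gauge} if
$$
  \omega_\theta(s)=8\int_0^{2s}\frac{\theta(u)}{u^2}\,du
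$$
is finite for some $s>0$, in which case $\omega_\theta(0^+)=0$. By monotonicity,
every gauge satisfies
\begin{equation}\label{eq:gauge}
  \theta(s)\le 2s\int_s^{2s}\frac{\theta(u)}{u^2}\,du,\qquad\forall s\in(0,+\infty).
\end{equation}
In particular, $\theta(0^+)=0$ for every Dini gauge.

Let $D$ be a convex subset of a normed space and let $|\cdot|\le\|\cdot\|$ be a
seminorm. A function $f:D\longrightarrow\R$ is \emph{convex with defect $\theta$}
relative to $|\cdot|$ if
$$
  f(z^t)\le tf(z_1)+(1-t)f(z_2)+\theta(|z_1-z_2|),\qquad
  \forall z_1,z_2\in D,\ \forall t\in[0,1].
$$
If no seminorm is mentioned, the norm is meant. On $\Pb\times\X$, a defect
relative to $|(p,x)|=\|p\|$ is called \emph{parametric}. The next lemma is a
version of known Marchaud-type estimates (compare \cite{CanSin04,Zaji18}). A
proof is included because the form with a seminorm is needed.

\begin{lemma}\label{lem:dyadic}
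Let $f:D\longrightarrow\R$ be convex with defect $\theta$ relative to $|\cdot|$.
\begin{itemize}
\item[(a)] If $\ball{\bar z}{\delta}\subseteq D$ and the oscillation of $f$ on
this ball is at most $m$, then for $z,z'\in\ball{\bar z}{\delta/4}$ with
$s=\|z-z'\|>0$ one has
$$
  |f(z')-f(z)|\le4s\left(\frac m\delta+\int_s^\delta\frac{\theta(u)}{u^2}\,du\right).
$$
\item[(b)] If $z,z+h\in D$ and $\tau\in(0,1]$, then
$$
  \frac{f(z+\tau h)-f(z)}{\tau}\le f(z+h)-f(z)+|h|\,\omega_\theta(|h|).
$$
\item[(c)] If $\theta$ is a Dini gauge and $f$ is bounded around an interior
point $z$ of $D$, then $f$ is Lipschitz around $z$ and regular at $z$. Moreover,
$\fsub f(z)=\csub f(z)$, and each element $z^*$ of this set satisfies
\begin{equation}\label{eq:subgrad}
  \langle z^*,h\rangle\le f(z+h)-f(z)+|h|\,\omega_\theta(|h|),\qquad\forall h\in D-z.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta(h)=f(z+h)-f(z)$. The midpoint inequality reads
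$\Delta(h)\le\frac12\Delta(2h)+\theta(2|h|)$. If $z+2^nh\in D$, iteration and
\eqref{eq:gauge} give
\begin{equation}\label{eq:iter}
\begin{aligned}
  \Delta(h)&\le2^{-n}\Delta(2^nh)+\sum_{k=1}^n2^{1-k}\theta(2^k|h|)\\
  &\le2^{-n}\Delta(2^nh)+4|h|\int_{2|h|}^{2^{n+1}|h|}\frac{\theta(u)}{u^2}\,du .
\end{aligned}
\end{equation}

(a) Since $\theta$ is nondecreasing, one may assume $|\cdot|=\|\cdot\|$. Apply
\eqref{eq:iter} with $h=z'-z$ and with $n\ge0$ such that
$\delta/4<2^ns\le\delta/2$. Then interchange $z$ and $z'$.

(b) Take $n\ge0$ with $t=2^n\tau\in(1/2,1]$. Inequality \eqref{eq:iter}, applied
to $\tau h$, yields
$\Delta(\tau h)/\tau\le\Delta(th)/t+\frac12|h|\omega_\theta(|h|)$. On the other
hand, by \eqref{eq:gauge},
$$
  \Delta(th)/t\le\Delta(h)+2\theta(|h|)\le\Delta(h)+\tfrac12|h|\,\omega_\theta(|h|).
$$

(c) The Lipschitz property follows from (a). Fix $h$ and a small $s>0$. Applying
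(b) to the increment $sh$ at base points tending to $z$, one gets
$$
  f^\circ(z;h)\le\Delta(sh)/s+|h|\,\omega_\theta(s|h|).
$$
Hence $f^\circ(z;h)\le\liminf_{s\to0^+}\Delta(sh)/s$, which proves regularity.
Letting $\tau\to0^+$ in (b) now gives \eqref{eq:subgrad} for all
$z^*\in\csub f(z)$, and \eqref{eq:subgrad} implies $z^*\in\fsub f(z)$.
\end{proof}

\subsection{$C$-increasing mappings and nonlinear error bounds}

If $F(p,\cdot)$ is lower semicontinuous (l.s.c.), then so is $\nu(p,\cdot)$,
because the sets $\{y\ |\ \dist{y}{C}>c\}$ are open. The mapping $F(\cdot,\bar x)$
is \emph{Hausdorff $C$-u.s.c.} at $\bar p$ if, for every $\epsilon>0$, one has
$F(p,\bar x)\subseteq\ball{F(\bar p,\bar x)+C}{\epsilon}$ for all $p$ near
$\bar p$. When $\bar x\in\FReg(\bar p)$, this implies $\nu(p,\bar x)\to0$ as
$p\to\bar p$.

\begin{definition}[see \cite{Uder24b}]
The \emph{exact bound of $C$-increase} $\incr{G}{x_0}$ of
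$G:\X\rightrightarrows\Y$ at $x_0$ is the supremum of those $\alpha>1$ such that,
for every small $r>0$, some $u\in\ball{x_0}{r}$ satisfies
\begin{equation}\label{eq:incr}
  \ball{G(u)}{\alpha r}\subseteq\ball{G(x_0)+C}{r}.
\end{equation}
It is set equal to $1$ if there is no such $\alpha$. The constant $\alpha_F$ is
the infimum of $\incr{F(p,\cdot)}{x}$ over all $(p,x)\notin\graph\FReg$.
\end{definition}

Nonlinear error bounds arise when the bound of $C$-increase is allowed to tend
to $1$ near the feasible region. The proof below is the standard one for such
bounds (compare \cite{CorMot08}); the linear case is in \cite{Uder24a}.

\begin{proposition}\label{pro:erbo}
Let $\psi$ be an increasing homeomorphism of $[0,+\infty]$ onto itself, with a
positive derivative on $(0,+\infty)$. Given $p\in\Pb$, suppose that $F(p,\cdot)$
is l.s.c. and that
$$
  \incr{F(p,\cdot)}{x}\ge1+\frac1{\psi'(\nu(p,x))}\qquad
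  \hbox{whenever }\ 0<\nu(p,x)<+\infty .
$$
Then $d(p,x)\le\psi(\nu(p,x))$ for all $x\in\X$. In particular,
$\FReg(p)\ne\varnothing$ if $\nu(p,\cdot)$ is finite at some point.
\end{proposition}

\begin{proof}
The function $f=\psi(\nu(p,\cdot))$ is l.s.c. and nonnegative. Let $f(x)<+\infty$
and $c\in(0,1)$. Ekeland's principle provides $x_0$ such that
$$
  f(x_0)+c\|x_0-x\|\le f(x),\qquad f(x_0)\le f(u)+c\|u-x_0\|,\quad\forall u\in\X .
$$
Suppose that $\nu_0=\nu(p,x_0)>0$. Choose $\alpha$ with
$(\alpha-1)\psi'(\nu_0)>c$ such that, for all small $r>0$, inclusion
\eqref{eq:incr} holds for $G=F(p,\cdot)$ and some $u\in\ball{x_0}{r}$. If
$y\in F(p,u)\setminus C$, the convex function $\dist{\cdot}{C}$ has a subgradient
of norm one at $y$, so its supremum on $\ball{y}{\alpha r}$ is
$\dist{y}{C}+\alpha r$. By \eqref{eq:incr}, this number does not exceed $\nu_0+r$.
Thus, for small $r$, one has $\nu(p,u)\le\nu_0-(\alpha-1)r$ and hence
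$f(u)<f(x_0)-cr$, a contradiction. Therefore $x_0\in\FReg(p)$ and
$d(p,x)\le f(x)/c$. It remains to let $c\to1^-$.
\end{proof}

\subsection{$C$-concavity with a defect}

The next definition relaxes $C$-concavity in the way paraconvexity
\cite{Role79} relaxes convexity.

\begin{definition}
Let $\sigma$ be a gauge. The mapping $F$ is \emph{$C$-concave with parametric
defect $\sigma$} if, for all $z_1,z_2\in\Pb\times\X$ and $t\in(0,1)$,
\begin{equation}\label{eq:defect}
  F(z^t)\subseteq\ball{tF(z_1)+(1-t)F(z_2)+C}{\sigma(s)},
\end{equation}
where $s=\|p_1-p_2\|$. It is \emph{$C$-concave with total defect $\sigma$ on}
$W\subseteq\Pb\times\X$ if \eqref{eq:defect} holds with $s=\|z_1-z_2\|$ whenever
the segment $[z_1,z_2]$ lies in $W$.
\end{definition}

Every $C$-concave mapping has parametric defect $0$. Since $\dist{\cdot}{C}$ is
sublinear, $1$-Lipschitz and null on $C$, inclusion \eqref{eq:defect} implies
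\begin{equation}\label{eq:nudefect}
  \nu(z^t)\le t\nu(z_1)+(1-t)\nu(z_2)+\sigma(s).
\end{equation}
With a parametric defect each set $\FReg(p)$ is therefore convex, although
$\graph\FReg$ need not be.

\begin{example}[Robust constraints]
Given a nonempty set $\Xi$, let $F(p,x)$ be the closure of
$\{g(p,x,\xi)+b(p,\xi)\ |\ \xi\in\Xi\}$. Suppose that each $g(\cdot,\cdot,\xi)$
is $C$-concave and that each $b(\cdot,\xi)$ has an $\ell$-Lipschitz derivative.
By Taylor's formula,
$$
  \|b(p^t,\xi)-tb(p_1,\xi)-(1-t)b(p_2,\xi)\|\le\ell\|p_1-p_2\|^2/8,
$$
so $F$ is $C$-concave with parametric defect $\ell s^2/8$. If $b$ also depends on
$x$, with an $\ell$-Lipschitz derivative in $(p,x)$, the same gauge is a total
defect.
\end{example}

\section{Stability and sensitivity results}\label{Sect:3}

\begin{theorem}[Local Lipschitz continuity of $\val$]\label{thm:main}
Let $\sigma_0$, $\sigma$ and $\psi$ be gauges such that
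$\theta=\sigma_0+\psi\circ\sigma$ satisfies $\theta(0^+)=0$. Suppose that:
\begin{itemize}
\item[(i)] $\varphi$ is continuous, and convex with parametric defect $\sigma_0$;
\item[(ii)] $\dom\FReg=\Pb$;
\item[(iii)] $F(p,\cdot)$ is l.s.c. for every $p\in\Pb$;
\item[(iv)] $F$ is $C$-concave with parametric defect $\sigma$;
\item[(v)] for every $\bar p\in\Pb$ there is $\hat x\in\FReg(\bar p)$ such that
$F(\cdot,\hat x)$ is Hausdorff $C$-u.s.c. at $\bar p$;
\item[(vi)] $d(p,x)\le\psi(\nu(p,x))$ for all $(p,x)\in\Pb\times\X$.
\end{itemize}
Then either $\val\equiv-\infty$, or $\val$ is finite on $\Pb$. In the latter case,
for every $\bar p\in\Pb$ there are $\delta,K,L>0$, with $\theta(\delta)\le1$, such
that
\begin{equation}\label{eq:modulus}
  |\val(p_1)-\val(p_2)|\le Ls\left(1+\int_s^\delta\frac{\theta(u)}{u^2}\,du\right)
\end{equation}
whenever $p_1,p_2\in\ball{\bar p}{\delta/4}$ and $s=\|p_1-p_2\|>0$, and
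\begin{equation}\label{eq:pen}
  \val(p)\le\varphi(p,x)+Kd(p,x),\qquad\forall p\in\ball{\bar p}{\delta},\ \forall x\in\X .
\end{equation}
If, moreover, $\theta$ is a Dini gauge, then $\val$ is locally Lipschitz and
regular, and $\fsub\val(p)=\csub\val(p)\ne\varnothing$ for every $p\in\Pb$.
\end{theorem}

\begin{proof}
Fix $\bar p\in\Pb$ and take $\hat x$ as in (v).

\emph{Step 1: $d(p,\hat x)\to0$ as $p\to\bar p$.}
If $\sigma(s)>0$ for all $s>0$, then $\psi(0^+)\le\theta(s)$ for all $s>0$. So
$\psi(0^+)=0$, and the claim follows from (v) and (vi).

Otherwise, choose $\delta_0>0$ such that $\sigma(2\delta_0)=0$ and
$\nu(\cdot,\hat x)\le1$ on $\ball{\bar p}{2\delta_0}$. By \eqref{eq:nudefect},
the set $\Gamma=\graph\FReg\cap(\ball{\bar p}{\delta_0}\times\X)$ is convex. To see
that it is closed, let $(p_n,x_n)\in\Gamma$ converge to $(p,x)$, and put
$$
  t_n=\sqrt{\|p-p_n\|}+1/n,\qquad q_n=p_n+(p-p_n)/t_n .
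$$
Then $t_n\to0$, $q_n\to p$ and $p=t_nq_n+(1-t_n)p_n$. For large $n$,
\eqref{eq:nudefect} gives
$$
  \nu(p,t_n\hat x+(1-t_n)x_n)\le t_n\nu(q_n,\hat x)\le t_n ,
$$
so $\nu(p,x)=0$ by (iii). In view of (ii), the Robinson--Ursescu theorem applies
to the mapping with graph $\Gamma$ and proves the claim.

\emph{Step 2: the cost of restoring feasibility.}
By Step 1, the continuity of $\varphi$ and $\theta(0^+)=0$, there are
$r\in(0,1]$, $M\in\R$ and $\delta>0$ such that, with $U=\ball{\bar p}{\delta}$,
$$
  \varphi\le M-1\ \hbox{ on }U\times\ball{\hat x}{2r},\qquad
  d(\cdot,\hat x)<r\ \hbox{ on }U,\qquad\theta(2\delta)\le r .
$$
Hence $g=M-\val$ maps $U$ into $[1,+\infty]$. We claim that
\begin{equation}\label{eq:restore}
  M-\varphi(p,x)\le\left(1+\frac{d(p,x)}{r}\right)g(p),\qquad\forall p\in U,\ \forall x\in\X .
\end{equation}
Let $\epsilon>d(p,x)$. Choose $u\in\FReg(p)\cap\ball{x}{\epsilon}$ and
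$a\in\FReg(p)\cap\ball{\hat x}{r}$, and put
$b=a+r(u-x)/\epsilon\in\ball{\hat x}{2r}$. The point
$$
  \frac{ru+\epsilon a}{r+\epsilon}=\frac{rx+\epsilon b}{r+\epsilon}
$$
belongs to the convex set $\FReg(p)$. Since $\varphi(p,\cdot)$ is convex, it follows
that $(r+\epsilon)\val(p)\le r\varphi(p,x)+\epsilon M$. This is the same as
$M-\varphi(p,x)\le(1+\epsilon/r)g(p)$, and letting $\epsilon$ decrease to $d(p,x)$
proves \eqref{eq:restore}.

\emph{Step 3: the alternative.}
Let $p_1,p_2\in U$, $s=\|p_1-p_2\|$, $t\in(0,1)$ and $x_i\in\FReg(p_i)$. By
\eqref{eq:nudefect} and (vi), $d(z^t)\le\psi(\sigma(s))$. Thus (i) and
\eqref{eq:restore} yield
$$
  t(M-\varphi(z_1))+(1-t)(M-\varphi(z_2))\le
  \left(1+\frac{\psi(\sigma(s))}{r}\right)g(p^t)+\sigma_0(s).
$$
Take the supremum over $x_1$ and $x_2$. As $g(p^t)/r\ge1$, the result is
\begin{equation}\label{eq:mult}
  tg(p_1)+(1-t)g(p_2)\le\left(1+\frac{\theta(s)}{r}\right)g(p^t).
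\end{equation}
Since $\theta(s)\le r$, this gives $g(p_1)\le4g((p_1+p_2)/2)$. The choices
$(p_1,p_2)=(p,2\bar p-p)$ and $(p_1,p_2)=(\bar p,2p-\bar p)$ show that
$$
  g(p)\le4g(\bar p),\quad\forall p\in U,\qquad\qquad
  g(\bar p)\le4g(p),\quad\forall p\in\ball{\bar p}{\delta/2}.
$$
As $\bar p$ is arbitrary, the set where $\val$ is finite and the set where
$\val=-\infty$ are both open. They partition the connected space $\Pb$, so one of
them is empty.

\emph{Step 4: the estimates.}
Let $\val$ be finite and put $K=4g(\bar p)/r$, so that $1\le g\le Kr$ on $U$. Then
\eqref{eq:restore} implies \eqref{eq:pen}, while \eqref{eq:mult} implies
$$
  \val(p^t)\le t\val(p_1)+(1-t)\val(p_2)+K\theta(\|p_1-p_2\|),\qquad\forall p_1,p_2\in U .
$$
Thus, on $U$, the function $\val$ is bounded and convex with defect $K\theta$.
The remaining assertions follow from Lemma \ref{lem:dyadic}(a) and (c).
\end{proof}

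\begin{remark}\label{rem:cases}
(i) Theorem \ref{thm:main} contains \cite[Theorem 3.2]{Uder24b}. There,
hypotheses (i), (iii) and (iv) hold with $\sigma_0=\sigma=0$, every $F(\cdot,x)$ is
Hausdorff $C$-u.s.c., for every $p$ some set $F(p,x)\setminus C$ is bounded, and
$\alpha_F>1$. Proposition \ref{pro:erbo} gives (ii) and (vi) with
$\psi(t)=t/(\alpha-1)$, for any $\alpha\in(1,\alpha_F)$. Then (v) holds too, and
$\theta=0$.

(ii) If $\sigma=0$, one may take $\psi(t)=+\infty$ for all $t>0$, which makes (vi)
void. So, in \cite[Theorem 3.2]{Uder24b}, the boundedness assumption and the
condition $\alpha_F>1$ can be replaced by $\dom\FReg=\Pb$, which is also necessary
for the conclusion. When $\graph\FReg$ is known to be closed, this special case is
a classical consequence of the Robinson--Ursescu theorem.

(iii) If $\sigma_0$ and $\sigma$ are multiples of $s^2$ and
$\psi(t)=\kappa t^\gamma$, then \eqref{eq:modulus} gives the moduli
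\eqref{eq:three}. By Proposition \ref{pro:erbo}, in this nonconvex situation the
error bound needed for Lipschitz continuity follows from
$$
  \incr{F(p,\cdot)}{x}\ge1+c\,\nu(p,x)^\beta\qquad\hbox{whenever }\ 0<\nu(p,x)<+\infty,
$$
for some $c>0$ and $\beta\in[0,1/2)$. The condition $\alpha_F>1$ corresponds to
$\beta=0$.
\end{remark}

The next result shows that \eqref{eq:modulus} is the best estimate valid for all
problems with given gauges, even in dimension one and with a linear objective. The
functions $w_\eta$ in its proof are of the type classically used to test
Marchaud's inequality. The task is to realize them as optimal value functions with
both gauges prescribed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\sigma$ and $\psi$ be gauges, and put $\theta=\psi\circ\sigma$. Suppose that:
\begin{itemize}
\item[(i)] $\sigma(0^+)=0$, and $s\mapsto\sigma(s)/s^2$ is finite, positive and
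nonincreasing on $(0,+\infty)$;
\item[(ii)] $\psi$ is a homeomorphism of $[0,+\infty]$ onto itself, concave on
$[0,+\infty)$.
\end{itemize}
Let $\Pb=\X=\Y=\R$, $C=[0,+\infty)$ and $\varphi(p,x)=x$. Then there is a mapping
$F$ such that hypotheses (i)--(vi) of Theorem \ref{thm:main} hold with the gauges
$\sigma_0=0$, $\sigma$, $\psi$, and
\begin{equation}\label{eq:valsharp}
  \val(0)=0,\qquad
  \val(p)=\frac p8\int_{|p|}^{+\infty}\frac{\min\{\theta(u),1\}}{u^2}\,du,\quad\forall p\ne0 .
\end{equation}
Consequently, \eqref{eq:modulus} is attained at $\bar p=0$ up to a constant factor.
If $\theta$ is not a Dini gauge, then $\val(p)/|p|\to-\infty$ as $p\to0^-$.
\end{theorem}

\begin{proof}
\emph{Step 1: auxiliary functions.}
Let $\mathcal M$ be the class of bounded nondecreasing functions
$\eta:(0,+\infty)\longrightarrow(0,+\infty)$ such that $\eta(0^+)=0$ and
$\eta(u)/u^2$ is nonincreasing. Each $\eta\in\mathcal M$ is locally Lipschitz, with
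$0\le\eta'(u)\le2\eta(u)/u$ a.e. Define an odd function $w_\eta$ by $w_\eta(0)=0$ and
$$
  w_\eta(p)=p\int_p^{+\infty}\frac{\eta(u)}{u^2}\,du=
  \int_1^{+\infty}\frac{\eta(pu)}{u^2}\,du,\qquad p>0 .
$$
The second expression shows that $w_\eta$ is continuous and that
$\sup|w_\eta-w_{\tilde\eta}|\le\sup|\eta-\tilde\eta|$.

We claim that $w_\eta$ is convex with defect $8\eta$. Let $I$ be a compact interval
of length $s>0$. If $I\subseteq[-2s,2s]$, then on $I$ the function $w_\eta$ differs
from the linear function $p\mapsto p\int_{2s}^{+\infty}\eta(u)u^{-2}du$ by at most
$\eta(2s)\le4\eta(s)$. So the convexity inequality on $I$ holds up to $8\eta(s)$.
Otherwise $|p|\ge s$ on $I$. Then $w_\eta'$ is Lipschitz on $I$, and a.e.
$$
  |w_\eta''(p)|=\frac{\eta'(|p|)}{|p|}\le\frac{2\eta(|p|)}{p^2}\le\frac{2\eta(s)}{s^2}.
$$
So the convexity inequality on $I$ holds up to $\eta(s)/4$. The claim is proved.

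\emph{Step 2: construction of $F$.}
For $\lambda>0$ put $c_\lambda=\sup_{0\le t<+\infty}[\psi(t)-\lambda t]\ge0$, and let
$\Lambda=\{\lambda>0\ |\ c_\lambda<+\infty\}$. The function $\psi$ has a positive
supergradient at every $t>0$, and $\psi(0^+)=0$. Therefore
\begin{equation}\label{eq:conj}
  \psi(t)=\inf_{\lambda\in\Lambda}(\lambda t+c_\lambda),\qquad\forall t\in[0,+\infty).
\end{equation}
By concavity of $\psi$, one has $\theta(ks)\le\psi(k^2\sigma(s))\le k^2\theta(s)$ for
$k\ge1$. Hence $\eta=\min\{\theta,1\}$ and $\eta_\lambda=\min\{\eta,\lambda\sigma\}$
belong to $\mathcal M$. Since $\theta\le\lambda\sigma+c_\lambda$, one has
$0\le\eta-\eta_\lambda\le c_\lambda$. For $\lambda\in\Lambda$, the functions
$v=w_\eta/8$ and $v_\lambda=(w_{\eta_\lambda}-2c_\lambda)/8$ thus satisfy
\begin{equation}\label{eq:sandwich}
  c_\lambda/8\le v-v_\lambda\le c_\lambda .
\end{equation}
Define
$$
  f(p,x)=\max\left\{0,\ \sup_{\lambda\in\Lambda}\frac{v_\lambda(p)-x}{\lambda}\right\},
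  \qquad e(p,x)=\max\{0,v(p)-x\}.
$$
With $t=\psi^{-1}(8e(p,x))$, the first inequality in \eqref{eq:sandwich} gives
$v_\lambda(p)-x\le(\psi(t)-c_\lambda)/8\le\lambda t/8$. The second one gives
$e\le\lambda f+c_\lambda$ for all $\lambda\in\Lambda$. In view of \eqref{eq:conj},
\begin{equation}\label{eq:two}
  f\le\tfrac18\psi^{-1}(8e)<+\infty,\qquad e\le\psi\circ f .
\end{equation}
Set $F(p,x)=[-f(p,x),+\infty)$, so that $\nu=f$.

\emph{Step 3: the hypotheses of Theorem \ref{thm:main}.}
By \eqref{eq:two}, $f$ and $e$ have the same zeros. Hence
$\FReg(p)=[v(p),+\infty)$, $d=e$ and $\val=v$. This proves \eqref{eq:valsharp} and
hypotheses (ii) and (vi), while (i) is obvious. Each $f(p,\cdot)$ is finite and
convex, hence continuous, which gives (iii). By Step 1, each $v_\lambda/\lambda$ is
convex with defect $\eta_\lambda/\lambda\le\sigma$. So $f$ is convex with parametric
defect $\sigma$, which is (iv). Finally, if $\hat x\ge v(\bar p)$, then
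$f(p,\hat x)\to0$ as $p\to\bar p$, by \eqref{eq:two} and the continuity of $v$. This
gives (v). The last two assertions are immediate from \eqref{eq:valsharp}.
\end{proof}

Under the Dini condition, all subgradients of $\val$ can be computed at any one
optimal solution, as in the convex case.

\begin{theorem}[Exact subgradient formula]\label{thm:subd}
Under the hypotheses of Theorem \ref{thm:main}, let $\theta$ be a Dini gauge. If
$\bar x\in\Argmin(\bar p)$ and $\bar z=(\bar p,\bar x)$, then
\begin{equation}\label{eq:subd}
  \fsub\val(\bar p)=\bigl\{p^*+q^*\ \big|\ (p^*,x^*)\in\fsub\varphi(\bar z),\
  (q^*,-x^*)\in\cone\fsub(\psi\circ\nu)(\bar z)\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
As $\val(\bar p)$ is finite, $\val$ is finite on $\Pb$. For arbitrary $z_1,z_2$,
$t\in(0,1)$ and $u_i\in\FReg(p_i)$, inequality \eqref{eq:nudefect} and hypothesis
(vi) give
$$
  d(z^t)\le t\|x_1-u_1\|+(1-t)\|x_2-u_2\|+\psi(\sigma(\|p_1-p_2\|)).
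$$
Hence $d$, like $\varphi$, is convex with parametric defect $\theta$. Being
$1$-Lipschitz in $x$, it is bounded around $\bar z$, by Step 1 in the proof of Theorem
\ref{thm:main}. So Lemma \ref{lem:dyadic}(c) applies to both $\varphi$ and $d$.

Let $w^*\in\fsub\val(\bar p)$. Since \eqref{eq:pen} is an equality at $\bar z$,
$$
  (w^*,\nullv)\in\fsub(\varphi+Kd)(\bar z)\subseteq
  \csub\varphi(\bar z)+K\csub d(\bar z)=\fsub\varphi(\bar z)+K\fsub d(\bar z).
$$
Moreover, $\fsub d(\bar z)\subseteq\fsub(\psi\circ\nu)(\bar z)$, because
$d\le\psi\circ\nu$ with equality at $\bar z$. Thus $w^*$ belongs to the right-hand
side of \eqref{eq:subd}.

Conversely, let $p^*,q^*,x^*$ be as in that right-hand side. Take any
$z=(p,x)\in\graph\FReg$ such that $\omega_\theta(s)<+\infty$, where $s=\|p-\bar p\|$.
By Lemma \ref{lem:dyadic}(b),
$$
  d(\bar z+\tau(z-\bar z))\le\tau s\,\omega_\theta(s),\qquad\forall\tau\in(0,1].
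$$
So there are $u_\tau\in\X$ with $\|u_\tau\|\le s\,\omega_\theta(s)+\tau$ and
$\bar z+\tau(z-\bar z+(\nullv,u_\tau))\in\graph\FReg$. As $\psi\circ\nu$ vanishes on
$\graph\FReg$, the definition of Fr\'echet subgradient yields
$$
  \limsup_{\tau\to0^+}\,\langle(q^*,-x^*),z-\bar z+(\nullv,u_\tau)\rangle\le0 .
$$
Therefore $\langle(q^*,-x^*),z-\bar z\rangle\le\|x^*\|s\,\omega_\theta(s)$. Adding
inequality \eqref{eq:subgrad} for $\varphi$ and $(p^*,x^*)$, one finds
$$
  \langle p^*+q^*,p-\bar p\rangle\le\varphi(p,x)-\val(\bar p)+(1+\|x^*\|)s\,\omega_\theta(s).
$$
The last term is $o(s)$ and does not depend on $x$. Taking the infimum over
$x\in\FReg(p)$ proves that $p^*+q^*\in\fsub\val(\bar p)$.
\end{proof}

For $\sigma_0=\sigma=0$ and $\psi$ linear, \eqref{eq:subd} is the formula of
\cite[Theorem 3.6]{Uder24b}, without the subtransversality assumption. In that convex
case, the sufficiency of the continuity of $\varphi$ also follows from
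\cite{AnYen15}. In general, $\psi$ cannot be omitted from the formula.

\begin{example}\label{ex:sin}
Let $\Pb=\X=\Y=\R$, $C=[0,+\infty)$, $\varphi(p,x)=x$ and
$$
  F(p,x)=\{\xi^3+3\xi(x-\sin p)\ |\ \xi\in[0,1]\}.
$$
Then $\FReg(p)=[\sin p,+\infty)$, so $\val(p)=\sin p$ is not convex. One has
$\nu=2d^{3/2}$ where $d\le1$, and $\nu=3d-1$ elsewhere. Thus no linear error bound
holds around any optimal solution, and $\alpha_F>1$ fails. Nevertheless, Theorems
\ref{thm:main} and \ref{thm:subd} apply with $\sigma_0=0$, $\sigma(s)=3s^2/8$ and
$\psi(t)=\max\{t^{2/3},t\}$. At $\bar z=(\bar p,\sin\bar p)$,
$$
  \cone\fsub(\psi\circ\nu)(\bar z)=\{t(\cos\bar p,-1)\ |\ t\ge0\},
$$
and \eqref{eq:subd} returns $\{\cos\bar p\}$. With $\nu$ in place of $\psi\circ\nu$
it would return the empty set, since $\fsub\nu(\bar z)=\{(0,0)\}$.
\end{example}

A parametric defect leaves each problem $(\POP)$ convex. This too can be dispensed
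with, if the variable $x$ is localized.

\begin{theorem}[Stability without convexity]\label{thm:nonconv}
Let $\bar p\in\Pb$, $\varnothing\ne S\subseteq\X$, $\rho>0$ and
$W=\ball{\bar p}{\rho}\times\ball{S}{\rho}$. Let $\sigma$ and $\psi$ be gauges, with
$\psi(0^+)=0$. Suppose that:
\begin{itemize}
\item[(i)] $F$ is $C$-concave with total defect $\sigma$ on $W$;
\item[(ii)] $d\le\psi\circ\nu$ on $W$;
\item[(iii)] $\sup_{x\in S}\haus{F(p,x)}{F(\bar p,x)}\to0$ as $p\to\bar p$;
\item[(iv)] $\psi\circ\sigma$ is a Dini gauge.
\end{itemize}
Then there are $\delta,L>0$ such that
\begin{equation}\label{eq:aubin}
  \dist{x}{\FReg(q)}\le L\|p-q\|,\qquad
  \forall p,q\in\ball{\bar p}{\delta},\ \forall x\in\FReg(p)\cap S .
\end{equation}
If, in addition, $\varphi$ is Lipschitz on $W$, $\val(\bar p)$ is finite and
$\val(p)=\inf_{x\in\FReg(p)\cap S}\varphi(p,x)$ for all $p$ near $\bar p$, then
$\val$ is Lipschitz around $\bar p$.
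\end{theorem}

\begin{proof}
Consider the Dini gauge $\theta(s)=\psi(\sigma(s))+s^2$, and take $a\in(0,\rho/2]$
with $\omega_\theta(a)\le1$. By \eqref{eq:gauge},
$$
  \sum_{j=0}^\infty2^j\theta(2^{-j}a)\le2a\int_0^{2a}\frac{\theta(u)}{u^2}\,du\le\frac a4 .
$$
If $x\in\FReg(p)$, then $\nu(q,x)\le\haus{F(q,x)}{F(p,x)}$. By (ii), (iii) and
$\psi(0^+)=0$, there is thus $\delta\in(0,a/8]$ such that
\begin{equation}\label{eq:start}
  d(q,x)<a/4,\qquad\forall p,q\in\ball{\bar p}{3\delta},\ \forall x\in\FReg(p)\cap S .
\end{equation}
Fix distinct $p,q\in\ball{\bar p}{\delta}$ and $x\in\FReg(p)\cap S$, and put
$z=(p,x)$. Note that $\ball{z}{a}\subseteq W$. Choose $n\ge0$ with
$\delta<2^n\|q-p\|\le2\delta$, and let $q_k=p+2^{n-k}(q-p)$ for $k=0,\dots,n$. We
construct points $z_k=(q_k,x_k)\in\graph\FReg$ with
\begin{equation}\label{eq:induct}
  2^k\|z_k-z\|\le\frac a2+2\sum_{j=0}^{k-1}2^j\theta(2^{-j}a)\le a .
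\end{equation}
The point $z_0$ is provided by \eqref{eq:start}, as $\|q_0-p\|\le2\delta\le a/4$.
Given $z_k$ with $k<n$, the segment $[z,z_k]$ lies in $W$, and its midpoint is
$(q_{k+1},(x+x_k)/2)$. By \eqref{eq:nudefect} and (ii), the value of $d$ at this
midpoint is at most $\psi(\sigma(2^{-k}a))<\theta(2^{-k}a)$. Hence there is
$x_{k+1}\in\FReg(q_{k+1})$ with
$$
  \|z_{k+1}-z\|\le\tfrac12\|z_k-z\|+\theta(2^{-k}a),
$$
and \eqref{eq:induct} follows for $k+1$.

Since $q_n=q$ and $\|z_n-z\|\le2^{-n}a\le(a/\delta)\|q-p\|$, estimate
\eqref{eq:aubin} holds with $L=a/\delta$. If $\varphi$ is $\ell$-Lipschitz on $W$,
then
$$
  \val(q)\le\varphi(z_n)\le\varphi(p,x)+\ell L\|q-p\| .
$$
Taking the infimum over $x\in\FReg(p)\cap S$ gives
$\val(q)\le\val(p)+\ell L\|q-p\|$ for all $p,q$ near $\bar p$. As $\val(\bar p)$ is
finite, the proof is complete.
\end{proof}

\begin{remark}
(i) If $S$ is a neighbourhood of $\bar x\in\FReg(\bar p)$, then \eqref{eq:aubin} is the
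Aubin property of $\FReg$ at $(\bar p,\bar x)$.

(ii) Hypothesis (iv) is again sharp. In the proof of Theorem \ref{thm:sharp}, the
function $f$ is locally bounded by \eqref{eq:two}, hence continuous by Lemma
\ref{lem:dyadic}(a). That example therefore satisfies all the other hypotheses, with
$\bar p=0$ and $S=[-1,1]$.

(iii) With a total defect, some localization is unavoidable. Let $\Pb=\Y=\R$,
$\X=\R^2$, $C=[0,+\infty)$, $\varphi(p,x)=x_2$ and $F(p,x)=\{x_2,\ x_2-1+px_1\}$.
Then $F$ has total defect $s^2$ and $d\le\nu$ everywhere. Yet $\val(0)=1$, while
$\val(p)=0$ for $p\ne0$.
\end{remark}

\section{Problem calmness}\label{Sect:4}

Problem $({\sf P}_{\bar p})$ is \emph{calm} at $\bar x\in\Argmin(\bar p)$ if there is
$\ell>0$ such that
$$
  \varphi(p,x)\ge\varphi(\bar p,\bar x)-\ell\|p-\bar p\|
$$
for all $(p,x)\in\graph\FReg$ near $(\bar p,\bar x)$ (see \cite{Clar83,Uder24b}). In
\cite[Section 4]{Uder24b}, calmness is combined with a subregularity assumption on
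$F(\cdot,x)$ to obtain local exactness of the penalty function $\varphi+\lambda\nu$.
Inequality \eqref{eq:pen} leads to penalization directly. It is a form of Clarke's exact
penalty principle \cite{Clar83} that needs neither a solution nor a global Lipschitz
constant for $\varphi$.

\begin{corollary}\label{cor:calm}
Under the hypotheses of Theorem \ref{thm:main}, let $\val\not\equiv-\infty$ and
$\bar p\in\Pb$, and let $\delta$ and $K$ be as in that theorem.
\begin{itemize}
\item[(a)] For all $p\in\ball{\bar p}{\delta}$ and $\lambda>K$,
$$
  \val(p)=\inf_{x\in\X}\bigl[\varphi(p,x)+\lambda\psi(\exc{F(p,x)}{C})\bigr],
$$
and the set of points attaining this infimum is $\Argmin(p)$.
\item[(b)] If $\theta$ is a Dini gauge, then $({\sf P}_{\bar p})$ is calm at every
$\bar x\in\Argmin(\bar p)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The penalized function equals $\varphi(p,\cdot)$ on $\FReg(p)$. By hypothesis (vi)
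and \eqref{eq:pen}, it is everywhere at least $\val(p)+(\lambda-K)d(p,\cdot)$. As
$\FReg(p)$ is closed by hypothesis (iii), both assertions follow.

(b) If $\ell$ is a Lipschitz constant for $\val$ around $\bar p$, then
$\varphi(p,x)\ge\val(p)\ge\varphi(\bar p,\bar x)-\ell\|p-\bar p\|$ for all $p$ near
$\bar p$ and $x\in\FReg(p)$.
\end{proof}

By Remark \ref{rem:cases}(i), $\psi$ can be taken linear for the problems of
\cite[Theorem 3.2]{Uder24b}. Hence the subregularity assumption in
\cite[Corollary 4.6]{Uder24b} can be deleted, and the penalization is globally exact,
with a threshold that is locally uniform in $p$. For nonlinear $\psi$, the problems in
Example \ref{ex:sin} are calm, although their solutions are not local minimizers of
$\varphi(p,\cdot)+\lambda\nu(p,\cdot)$ for any $\lambda$. Finally, if the gauges in
Theorem \ref{thm:sharp} violate \eqref{eq:Diniintro}, the problem $({\sf P}_0)$
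constructed there is not calm at its solution. So, for such gauges,
\eqref{eq:Diniintro} is also the exact condition under which calmness holds for the
whole class of problems with $\sigma_0=0$.

\begin{thebibliography}{99}

\bibitem{AnYen15} D.T.V. An, N.D. Yen, Differential stability of convex optimization
problems under inclusion constraints, Appl. Anal. 94 (2015), 108--128.

\bibitem{BeGhNe09} A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization,
Princeton University Press, Princeton, 2009.

\bibitem{CanSin04} P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton--Jacobi
Equations, and Optimal Control, Birkh\"auser, Boston, 2004.

\bibitem{Clar83} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

\bibitem{CorMot08} J.-N. Corvellec, V.V. Motreanu, Nonlinear error bounds for lower
semicontinuous functions on metric spaces, Math. Program. 114 (2008), 291--319.

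\bibitem{GfrMor17} H. Gfrerer, B.S. Mordukhovich, Robinson stability of parametric
constraint systems via variational analysis, SIAM J. Optim. 27 (2017), 438--465.

\bibitem{Jour96} A. Jourani, Open mapping theorem and inversion theorem for
$\gamma$-paraconvex multivalued mappings and applications, Studia Math. 117 (1996),
123--136.

\bibitem{LiMoNgPh18} G. Li, B.S. Mordukhovich, T.T.A. Nghia, T.S. Pham, Error bounds for
parametric polynomial systems with applications to higher-order stability analysis and
convergence rates, Math. Program. 168 (2018), 313--346.

\bibitem{LoMoNaWh25} V.S.T. Long, B.S. Mordukhovich, N.M. Nam, L. White, Qualitative and
generalized differentiation properties of optimal value functions with applications to
duality, arXiv:2507.07377.

\bibitem{Marc27} A. Marchaud, Sur les d\'eriv\'ees et sur les diff\'erences des fonctions
de variables r\'eelles, J. Math. Pures Appl. 6 (1927), 337--425.

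\bibitem{MehMin22} P. Mehlitz, L.I. Minchenko, R-regularity of set-valued mappings under
the relaxed constant positive linear dependence constraint qualification with
applications to parametric and bilevel optimization, arXiv:2005.06768.

\bibitem{NaNgVe24} F. Nacry, V.A.T. Nguyen, J. Venel, Metric subregularity and
$\omega(\cdot)$-normal regularity properties, J. Optim. Theory Appl. 203 (2024),
1439--1470.

\bibitem{Robi76} S.M. Robinson, Regularity and stability for convex multivalued
functions, Math. Oper. Res. 1 (1976), 130--143.

\bibitem{Role79} S. Rolewicz, On $\gamma$-paraconvex multifunctions, Math. Japon. 24
(1979), 293--300.

\bibitem{Uder20} A. Uderzo, On differential properties of multifunctions defined
implicitly by set-valued inclusions, arXiv:2006.12142.

\bibitem{Uder24a} A. Uderzo, On some global implicit function theorems for set-valued
inclusions with applications to parametric vector optimization, arXiv:2405.01123.

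\bibitem{Uder24b} A. Uderzo, Marginal analysis of convex optimization problems with
set-valued inclusion constraints, arXiv:2412.04155.

\bibitem{Urse75} C. Ursescu, Multifunctions with convex closed graph, Czechoslovak
Math. J. 25 (1975), 438--441.

\bibitem{Zaji18} L. Zaj\'{\i}\v{c}ek, On semiconcavity via the second difference,
J. Convex Anal. 25 (2018), 241--269.

\bibitem{ZheNg12} X.Y. Zheng, K.F. Ng, Metric subregularity for proximal generalized
equations in Hilbert spaces, Nonlinear Anal. 75 (2012), 1686--1699.

\end{thebibliography}

\end{document}
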